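\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{indentfirst}
\usepackage{amsmath, amssymb, amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\astar}{\alpha^{\star}}

\begin{document}

\title{The Price of Fractional Efficiency\\ for the Core of Indivisible Public Goods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider agents with additive utilities who must choose indivisible public goods subject to a matroid constraint. Fain, Munagala and Shah proved that some Pareto optimal outcome is within additive error $2$ of the core, where each agent's largest utility for a single good is normalized to $1$. We show that no constant error is possible if Pareto optimality is strengthened to {\em fractional} Pareto optimality, which asks that no lottery dominate the outcome, and we determine the optimal error.

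Let $V$ bound the utility of any agent for any outcome. The optimal worst-case additive error for fractionally Pareto optimal outcomes is $\Theta(\sqrt V)$. If a multiplicative error $1+\delta$ is also allowed, it is $\Theta(\min\{\sqrt V,\ \delta^{-1}\log(e+\delta^2V)\})$ for $0<\delta\le 1$, and it remains $\Theta(\log V)$ for all larger $\delta$. The lower bounds hold for public decision making. The upper bounds are attained, for all $\delta$ at once, by every realization of one lottery whose expectation is exactly in the core. We also construct approval elections with $k$ seats and $O(k)$ voters in which, against any fractionally Pareto optimal committee, half of the voters can use half of the seats to gain $\Omega(\sqrt k)$ approved winners each.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A public decision can be challenged as unfair or as wasteful. Suppose a city has $k$ issues to settle, such as the site of a school and the route of a bus line. A group of residents may complain that the plan gives them much less than their numbers warrant. The {\em core} is the standard that rules out such complaints. An auditor may instead ask for a cost-benefit justification: positive weights on the residents under which every issue was decided in the way that maximizes weighted utility. The city may pick the weights freely, even after picking the plan.

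The auditor's test is a little stronger than Pareto optimality. Take two residents and one issue, whose alternatives give utilities $(1,0)$, $(0,1)$ and $(0.4,0.4)$. The last alternative is Pareto optimal, but no weights justify it, because both residents prefer a coin flip between the other two. In general, the plans that pass the test are those that no lottery dominates. They are called {\em fractionally Pareto optimal}. They are also the only plans that an efficient lottery can ever select.

For private goods, this stronger notion of efficiency is compatible with fairness up to one good. We show that for public goods it can force a violation of the core worth order $\sqrt k$ goods.

\subsection{Public Goods Model}
We work in the model of Fain, Munagala and Shah~\cite{FMS}. There are $n$ agents, forming a set $N$, and a matroid on a ground set $W$ in which every element belongs to some basis. An {\em outcome} is a basis $\bc$. Agent $i$ has utility $u_{ij}\ge0$ for element $j$ and utility $u_i(\bc)=\sum_{j\in\bc}u_{ij}$ for outcome $\bc$. Utilities are normalized so that $\max_j u_{ij}=1$ for every $i$. We write $V_{\max}=\max_{i,\bc}u_i(\bc)$, which lies between $1$ and the rank of the matroid.

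A {\em fractional outcome} is a point $\bx$ in the convex hull $\calP$ of the indicator vectors of the bases. Equivalently, it is the expectation of a lottery over outcomes. We set $u_i(\bx)=\sum_j u_{ij}x_j$. Our lower bounds use two special cases of the model.

\paragraph{Public Decision Making.} There are $k$ issues, each with a finite set of alternatives, and an outcome picks one alternative per issue~\cite{CFS}. This is a partition matroid, and $V_{\max}\le k$.

\paragraph{Approval Voting.} The elements are candidates, all $u_{ij}$ lie in $\{0,1\}$, and an outcome is a committee of $k$ candidates. This is a uniform matroid, and again $V_{\max}\le k$.

\subsection{Prior Work: Fairness and Efficiency Properties}

\begin{definition}[\cite{FMS}]
\label{def:core}
Let $\delta,\alpha\ge0$. A nonempty coalition $S\subseteq N$ {\em blocks} an outcome $\bc$ if there is an outcome $\bc'$ with
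\[
\frac{|S|}{n}\cdot u_i(\bc')\ \ge\ (1+\delta)\cdot u_i(\bc)+\alpha\qquad\text{for all } i\in S,
\]
where some inequality is strict. If no coalition blocks $\bc$, it is a {\bf $\boldsymbol{(\delta,\alpha)}$-core outcome}.
\end{definition}

The same definition applies to fractional outcomes, and the {\em core} is the case $\delta=\alpha=0$.

\begin{definition}
A fractional outcome $\bz$ {\em dominates} $\bx$ if $u_i(\bz)\ge u_i(\bx)$ for all $i$, strictly for some $i$. An outcome is {\bf fractionally Pareto optimal (fPO)} if no fractional outcome dominates it. A lottery is {\bf ex-ante efficient} if no fractional outcome dominates its expectation.
\end{definition}

Every outcome in the support of an ex-ante efficient lottery is fPO, since a dominated outcome could be replaced by a lottery that dominates it. A lottery whose expectation is in the core is ex-ante efficient, as one sees by taking $S=N$.

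Two positive results for matroids appear in~\cite{FMS}. First, a $(0,2)$-core outcome always exists. It can be taken to be Pareto optimal among integral outcomes, because Pareto improvements preserve Definition~\ref{def:core}. Second, by a folklore argument, the fractional outcome of maximum Nash welfare is exactly in the core. It is natural to hope that the two results can be combined.

\begin{quote}
{\em Is there a lottery that is in the core in expectation and whose realizations are all within a constant error of the core? Failing that, is there even one fPO outcome within a constant error of the core?}
\end{quote}

\subsection{Our Results}
We answer both questions in the negative and find the optimal error, which has the same order for both. For $V\ge1$ and $\delta>0$, let $\bar\delta=\min\{\delta,1\}$ and define
\[
\astar(\delta,V)=\min\left\{\sqrt V,\ \frac{\ln(e+\bar\delta^{\,2}V)}{\bar\delta}\right\},
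\qquad \astar(0,V)=\sqrt V .
\]
Our main result (Section~\ref{sec:pdm}) is the following lower bound.

\begin{theorem}
\label{thm:lower}
There are absolute constants $c>0$ and $k_0$ such that, for every $k\ge k_0$ and every $\delta\ge0$, some instance of public decision making with $k$ issues has no outcome that is both fPO and a $(\delta,\,c\cdot\astar(\delta,k))$-core outcome.
\end{theorem}

At $\delta=0$, the additive error therefore rises from $2$ to $\Omega(\sqrt k)$. No multiplicative allowance, however large, brings it below $\Omega(\log k)$. The bound applies in particular to every method that rounds an efficient fractional outcome while preserving expected utilities.

In Section~\ref{sec:approval}, we show that the square root already appears with approval ballots and few voters.

\begin{theorem}
\label{thm:approval}
There is an absolute constant $c>0$ such that, for all sufficiently large $k$, some approval election with $k$ seats and $n=O(k)$ voters has the following property. For every fPO committee $\bc$, there are $n/2$ voters and a set $\bc'$ of $\lfloor k/2\rfloor$ candidates such that $u_i(\bc')>u_i(\bc)+c\sqrt k$ for each of these voters. Moreover, no fPO committee is a $(0,c\sqrt k)$-core outcome.
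\end{theorem}

The first conclusion concerns the version of the core that is standard for committees, in which a coalition receives its proportional share of the seats. That core is always nonempty~\cite{BGP}, so the entire loss is due to fPO.

In Section~\ref{sec:matroid}, we match Theorem~\ref{thm:lower} for every matroid.

\begin{theorem}
\label{thm:upper}
Every instance with matroid constraints has a lottery such that
\begin{enumerate}
\item its expectation maximizes the fractional Nash welfare, and hence is in the core; and
\item every outcome in its support is fPO and is a $(\delta,\,300\cdot\astar(\delta,V_{\max}))$-core outcome for all $\delta\ge0$ simultaneously.
\end{enumerate}
\end{theorem}

Theorems~\ref{thm:lower} and~\ref{thm:upper} are tight up to absolute constants as functions of $\delta$ and $V_{\max}$, and also as functions of $\delta$ and the rank. We do not claim tightness in $n$ or $|W|$. The instances for Theorem~\ref{thm:lower} have $2^{O(k\log k)}$ agents and doubly exponentially many alternatives, and those for Theorem~\ref{thm:approval} have $2^{O(k)}$ candidates. Theorem~\ref{thm:upper} is an existence result. We have not optimized any constants.

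\subsection{Related Work}

\paragraph{Fractional Efficiency for Public Goods.}
The closest earlier results concern committee elections. Becker et al.~\cite{BBFGO} study fPO committees systematically and show that proportional approval voting can violate fPO. As reported there, Jin et al.~\cite{Jin} show that even a weak form of fPO is incompatible with justified representation. Peters, Vaish and Yadav~\cite{PVY} keep representation exact and study multiplicative relaxations of fPO. Avramidis, de Berg and Schmidt-Kraepelin~\cite{ABS} show that the ex-ante core is incompatible with ex-post justified representation even for single-peaked preferences. In their structured elections it is compatible with the ex-post core up to one candidate.

A violation of justified representation certifies a gain of one candidate, so these impossibilities leave room for a small additive relaxation. Our results show that in general the relaxation must grow polynomially with $k$. Without fPO, the exact core of an approval election is nonempty. Brill et al.~\cite{Brill} proved this when each candidate has $k$ copies, as is the case in our elections, and Becker, Greger and Peters~\cite{BGP} proved it in general.

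\paragraph{Private Goods.}
For additive utilities over private goods, fPO is compatible with envy-freeness up to one good~\cite{BKV}. The fractional Nash welfare optimum can also be implemented so that every agent is always within one good of her expected utility~\cite{FSV}. By Equation~\eqref{eq:pf} below, every realization is then a $(0,1)$-core outcome. The loss we find is thus specific to public goods.

\paragraph{Rounding.}
For packing constraints, Fain et al.~\cite[Section 5.2]{FMS} observe that rounding cannot preserve the utility of every agent, and that their direct analysis of randomized rounding loses a $\log V_{\max}$ term. These observations concern one particular fractional outcome. Our lower bounds must handle every point of the Pareto frontier.

Our upper bound builds on pipage rounding with concave pessimistic estimators~\cite{HO} and on the variance-corrected exponential potentials used in discrepancy-based rounding~\cite{Bansal}. Theorem~\ref{thm:approval} uses the fact that an average of few random vectors stays far from their mean, as do lower bounds for the approximate Carath\'eodory problem~\cite{MPVW}.

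\section{Prelude: Welfare Weights and Deviations}

\subsection{Welfare Weights}
We use the classical characterization of efficient points of a polytope.

\begin{lemma}[\cite{Isermann}]
\label{lem:weights}
An outcome $\bc$ is fPO if and only if there are weights $\lambda_i>0$ such that $\bc$ maximizes $\sum_{i}\lambda_iu_i(\cdot)$ over $\calP$.
\end{lemma}

In public decision making, this says that on every issue the chosen alternative maximizes weighted utility, with the same weights for all issues.

Let $\bx$ maximize the Nash welfare $\sum_i\ln u_i(\cdot)$ over $\calP$, and put $U_i=u_i(\bx)>0$. The first-order optimality condition is
\begin{equation}
\label{eq:pf}
\sum_{i\in N}\frac{u_i(\bz)}{U_i}\le n\qquad\text{for all }\bz\in\calP .
\end{equation}
A coalition that blocks $\bx$ using $\bz$ would by itself contribute more than $n$ to this sum. Hence $\bx$ is in the core (see~\cite[Section 2.2]{FMS}).

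\subsection{Building Deviations}
We construct deviations with McNaughton's wrap-around rule~\cite{McN}.

\begin{lemma}
\label{lem:wrap}
Given integers $0\le d_i\le h$ for $i\in S$, there are sets $A_1,\dots,A_h\subseteq S$, each of size at most $\lceil\sum_i d_i/h\rceil$, such that each $i$ lies in exactly $d_i$ of them.
\end{lemma}
\begin{proof}
Form a list in which each $i$ appears $d_i$ times consecutively, and deal the entries to the $h$ sets in cyclic order. Since $d_i\le h$, no set receives the same agent twice.
\end{proof}

\section{Public Decision Making}
\label{sec:pdm}

\subsection{Proof Idea}
It is easy to make every rounding of a given fractional outcome unfair to someone. The difficulty in proving Theorem~\ref{thm:lower} is that one may then raise the weights of the unlucky agents, so that compensating them becomes efficient. We need an instance in which, whatever the weights, many unlucky agents have low weight.

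To achieve this, we place the agents at the leaves of a tree with one level per issue. The basic way to decide an issue is to serve one child of every node at its level. Efficiency forces the heaviest child to be served. Agents who are rarely served therefore have, on average, at most average weight.

We also allow any small set of agents to be served directly, at a premium. This gives coalitions their deviations. However, an efficient outcome pays the premium only for heavy agents, so it cannot compensate all of the unlucky ones.

\subsection{Selectors}
Fix an integer $q\ge2$ and let $p=1/q$. Let $\Omega=[q]^k$, let $\mu$ be the uniform distribution on $\Omega$, and let $\E$ denote expectation under $\mu$. We view $\Omega$ as the set of leaves of a tree whose nodes are prefixes. A {\em level-$t$ selector} is a set of the form
\[
T=\{\omega\in\Omega:\ \omega_t=f(\omega_1,\dots,\omega_{t-1})\},\qquad f:[q]^{t-1}\to[q].
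\]
It selects one child of each node of depth $t-1$, and $\mu(T)=p$. Let $\calT_t$ be the family of level-$t$ selectors. The selectors with constant $f$ partition $\Omega$, so every function $g:\Omega\to\mathbb R$ satisfies
\begin{equation}
\label{eq:avg}
\max_{T\in\calT_t}\E[g\one_T]\ \ge\ p\,\E[g].
\end{equation}

\begin{lemma}
\label{lem:tilt}
Let $g:\Omega\to\mathbb R$ and $I\subseteq[k]$. For each $t\in I$, let $T_t$ maximize $\E[g\one_T]$ over $\calT_t$, and put $X=\sum_{t\in I}\one_{T_t}$. For every $\gamma\in[0,1]$ there is a distribution $\nu$ on $\Omega$ such that:
\begin{enumerate}
\item under $\nu$, the variable $X$ is binomial with parameters $|I|$ and $(1-\gamma)p$;
\item $\E_\nu[g]\le\E[g]$; and
\item $\mu(F)\ge\nu(F)^2\exp(-2\gamma^2pk)$ for every $F\subseteq\Omega$.
\end{enumerate}
For $\gamma=0$ this distribution is $\mu$, and for $\gamma=1$ it is uniform on $\{X=0\}$.
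\end{lemma}
\begin{proof}
Walk down from the root. At a level $t\notin I$, move to a uniformly random child. At a level $t\in I$, move to the selected child with probability $(1-\gamma)p$, and otherwise to a uniformly random unselected child. Let $\nu$ be the law of the leaf reached. The first claim and the final sentence are immediate.

For a node $v$, let $\bar g(v)$ be the average of $g$ over the leaves below $v$. Consider a step from $v$ at a level $t\in I$. Let $a$ be the value of $\bar g$ at the selected child and let $b$ be its average over the other children. A selector makes a separate choice at each node, so the optimality of $T_t$ gives $a\ge b$. Since $\bar g(v)=pa+(1-p)b$, the expected value of $\bar g$ after the step is $\bar g(v)-\gamma p(a-b)\le\bar g(v)$. At the other levels the expected value does not change. This proves the second claim.

The ratio $\nu(\omega)/\mu(\omega)$ is a product of one factor for each $t\in I$. Under $\mu$, and given the earlier coordinates, each factor has second moment
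\[
p(1-\gamma)^2+(1-p)\Big(1+\frac{\gamma p}{1-p}\Big)^2=1+\frac{\gamma^2p}{1-p}\le e^{2\gamma^2p}.
\]
Hence $\E[(\nu/\mu)^2]\le e^{2\gamma^2pk}$, and the third claim follows from the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Large Multiplicative Error}
We begin with the logarithmic bound, which shows the idea in its simplest form.

\begin{proposition}
\label{prop:large}
For all sufficiently large $k$, there is an instance with $k$ issues in which no fPO outcome is a $(\delta,\frac1{20}\ln k)$-core outcome for any $\delta\ge0$.
\end{proposition}
\begin{proof}
Let $q=1+\lceil 2k/\ln k\rceil$ and $N=\Omega$. The alternatives of issue $t$ are the pairs $(T,B)$ with $T\in\calT_t$, $B\subseteq\Omega$ and $\mu(B)\le p/3$. Before normalization, such an alternative gives agent $\omega$ utility
\[
\big(1-2q\,\mu(B)\big)\one_T(\omega)+\one_B(\omega).
\]
By symmetry, normalization divides all utilities by a common number in $[1,2]$.

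Let $(T_t,B_t)_{t\in[k]}$ be an fPO outcome, and let $w:\Omega\to\mathbb R_{>0}$ be weights from Lemma~\ref{lem:weights}. Then $(T_t,B_t)$ maximizes
\[
\big(1-2q\,\mu(B)\big)\E[w\one_T]+\E[w\one_B].
\]
The first factor is positive, so $T_t$ maximizes $\E[w\one_T]$ over $\calT_t$. Removing an agent $\omega$ from $B_t$ cannot increase the objective. By~\eqref{eq:avg}, this gives
\[
w(\omega)\ \ge\ 2q\,\E[w\one_{T_t}]\ \ge\ 2\,\E[w]\qquad\text{for all }\omega\in B_t .
\]

Let $L$ be the set of agents who lie in no $T_t$. By Lemma~\ref{lem:tilt} with $\gamma=1$, the average of $w$ on $L$ is at most $\E[w]$. So at most half of $L$ lies in $\bigcup_tB_t$, and the rest of $L$ has utility zero. For large $k$, these agents have measure at least
\[
\tfrac12(1-p)^k\ \ge\ \tfrac12e^{-k/(q-1)}\ \ge\ \tfrac12k^{-1/2}\ \ge\ p/3 .
\]
Choose a set $S$ of them with $p/4\le\mu(S)\le p/3$, and let it deviate by taking $B=S$ on every issue. Each member gets normalized utility at least $k/2$. After scaling by $\mu(S)$ this is at least $k/(8q)$, which exceeds $\frac1{20}\ln k$ for large $k$. The members currently have utility zero, so $S$ blocks for every $\delta$.
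\end{proof}

\subsection{Small Multiplicative Error}
For small $\delta$, we must exploit shortfalls that are only a small fraction of an agent's utility. The premium for serving agents directly must then be tiny, and the last proof no longer works. We add a bloc of agents who value unspent money, and we allow selected agents to be dropped for an almost full refund. In effect, this truncates the weights from both sides.

\begin{proposition}
\label{prop:small}
Let $q\ge e^{40000}$ and $k\ge q\ln q$ be integers, and put
\[
K=\frac kq,\qquad \Delta=\frac{\sqrt{K\ln q}}{200}.
\]
There is an instance with $k$ issues in which no fPO outcome is a $(\delta,\alpha)$-core outcome, for any $\delta,\alpha\ge0$ with $\delta K\le\Delta/10$ and $\alpha\le\Delta/10$.
\end{proposition}

The hypotheses imply the following bounds, which we use throughout:
\[
100\ \le\ \sqrt K\ \le\ \Delta\ \le\ K/100 .
\]

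\paragraph{Construction.}
The agents are the members of $\Omega$, whom we call {\em residents}, and $7|\Omega|$ {\em taxpayers}. Let $M=3p$ and $\eta=1/k$. The alternatives of issue $t$ are the pairs $(T,A)$ with $T\in\calT_t\cup\{\emptyset\}$ and $A\subseteq\Omega$ such that
\[
\cost(T,A):=\mu(A)+\eta\,\mu(A\triangle T)\ \le\ M .
\]
Such an alternative gives utility $\one_A(\omega)$ to resident $\omega$ and utility $1-\cost(T,A)/M$ to each taxpayer. These utilities are already normalized. Put
\[
U=kM/8=3K/8 .
\]

\paragraph{Analysis.}
Suppose for contradiction that $(T_t,A_t)_{t\in[k]}$ is both fPO and a $(\delta,\alpha)$-core outcome. Let $u=\sum_t\one_{A_t}$ be the utility of the residents, viewed as a function on $\Omega$, and let $\Gamma=\sum_t\cost(T_t,A_t)$.

The taxpayers could get utility $k$ by choosing $(\emptyset,\emptyset)$ on every issue. Since they do not block,
\[
\tfrac78k\ \le\ (1+\delta)(k-\Gamma/M)+\alpha\ \le\ k-\Gamma/M+\delta k+\alpha .
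\]
Rearranging gives
\begin{equation}
\label{eq:spend}
\E[u]\ \le\ \Gamma\ \le\ U+3\delta K+M\alpha\ \le\ U+\Delta\ <\ 0.39K .
\end{equation}

We first show that the core forces the residents to have nearly equal utilities. We write $z_+=\max\{z,0\}$.

\begin{lemma}
\label{lem:pin}
There is a number $\theta\ge K/3$ with $\E[(\theta-u)_+]\le36p\Delta$ and $\E[(u-\theta)_+]\le3\Delta$.
\end{lemma}
\begin{proof}
Let $s=4M=12p\le1/100$, and let $S$ consist of the $s|\Omega|$ residents of lowest utility. Let $\theta$ be the maximum of $u$ on $S$ and let $\bar u$ be its average on $S$. Since $(1-s)\theta\le\E[u]$, Equation~\eqref{eq:spend} gives $\theta\le K/2$. Note that $|S|/n=M/2$.

We claim that $\bar u>U-\Delta$. Suppose not, and for $\omega\in S$ put
\[
d_\omega=\Big\lfloor\frac2M\big((1+\delta)u(\omega)+\alpha\big)\Big\rfloor+1 .
\]
Since $2/M=2k/(3K)$ and $(1+\delta)\theta+\alpha\le0.51K$, we have $d_\omega\le k$. The average of $d_\omega$ over $S$ is at most
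\[
\frac2M\Big(\bar u+\delta K+\alpha+\frac M2\Big)\ \le\ \frac2M\Big(U-\frac\Delta2\Big).
\]
Lemma~\ref{lem:wrap} gives $k$ sets $A'_t$ that cover each $\omega\in S$ exactly $d_\omega$ times and satisfy
\[
\mu(A'_t)\ \le\ \frac sk\cdot\frac2M\Big(U-\frac\Delta2\Big)+\frac1{|\Omega|}
\ =\ M-\frac{4\Delta}k+\frac1{|\Omega|}\ \le\ M-\eta .
\]
So $(\emptyset,A'_t)$ is an alternative of issue $t$. By the choice of $d_\omega$, the coalition $S$ blocks using these alternatives. This contradiction proves the claim, and hence $\theta\ge\bar u>U-\Delta\ge K/3$.

Next, $U+\Delta\ge\E[u]\ge\bar u+(1-s)(\theta-\bar u)$, so $\theta-\bar u\le2\Delta/(1-s)\le3\Delta$. Therefore
\[
\E[(\theta-u)_+]=s(\theta-\bar u)\le36p\Delta,
\qquad
\E[(u-\theta)_+]=\E[u]-\theta+\E[(\theta-u)_+]\le3\Delta. \qedhere
\]
\end{proof}

We now use efficiency. Take weights $\lambda$ from Lemma~\ref{lem:weights}, let $\Lambda$ be the total weight of the taxpayers, and put $w(\omega)=M|\Omega|\lambda_\omega/\Lambda$. Among the alternatives of issue $t$, the pair $(T_t,A_t)$ then maximizes
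\begin{equation}
\label{eq:obj}
\E[w\one_A]-\cost(T,A)=\E\big[(w-1)\one_A-\eta\one_{A\triangle T}\big].
\end{equation}
Define the truncated weight $g=\max\{-\eta,\min\{\eta,w-1\}\}$. Let $I=\{t:T_t\ne\emptyset\}$ and $X=\sum_{t\in I}\one_{T_t}$.

\begin{lemma}
\label{lem:structure}
Each $T_t$ maximizes $\E[g\one_T]$ over $\calT_t\cup\{\emptyset\}$. Moreover, $u\le X$ wherever $g<\eta$, and $u\ge X$ wherever $g>-\eta$.
\end{lemma}
\begin{proof}
Let $H=\{w>1+\eta\}$. We first show that $\mu(H)\le p$. Suppose not, and fix an issue $t$. If $H\subseteq A_t$, then $\cost(T_t,A_t)>p$. Otherwise, adding a member of $H$ to $A_t$ strictly increases~\eqref{eq:obj}, so it must violate the cost bound. In that case $\cost(T_t,A_t)>M-(1+\eta)/|\Omega|\ge p$. Summing over $t$ gives $\Gamma>K$, contrary to~\eqref{eq:spend}.

Now fix $T$ and maximize~\eqref{eq:obj} over all $A$, ignoring the cost bound. This can be done one resident at a time. The best contribution of a resident outside $T$ is $(w-1-\eta)_+$. The best contribution of a resident inside $T$ is $\max\{w-1,-\eta\}=(w-1-\eta)_++g$. So the maximum equals
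\[
\E[(w-1-\eta)_+]+\E[g\one_T].
\]
It is attained by $A=H\cup\{\omega\in T:w(\omega)>1-\eta\}$, whose cost is at most $(1+\eta)\mu(H)+\mu(T)\le M$.

Hence $(T_t,A_t)$ maximizes~\eqref{eq:obj} even without the cost bound. This proves the first assertion, and shows that $A_t$ makes an optimal choice for each resident. In particular, $g=\eta$ on $A_t\setminus T_t$ and $g=-\eta$ on $T_t\setminus A_t$. Summing over $t$ gives the second assertion.
\end{proof}

Under $\mu$, the variable $X$ is binomial with mean $\bar X=p|I|\le K$. Thus $\E|X-\bar X|\le\sqrt{\bar X}\le\Delta$.

\begin{lemma}
\label{lem:mean}
We have $\E[g]\le0$ and $\bar X\le\theta+16\Delta$.
\end{lemma}
\begin{proof}
Let $G=\{g>-\eta\}$. Suppose $\E[g]>0$. Then $\mu(G)\ge1/2$, because $g\le\eta$ everywhere and $g=-\eta$ outside $G$. Also $I=[k]$, by~\eqref{eq:avg} and Lemma~\ref{lem:structure}, so $\bar X=K$. It follows that $\E[u]\ge\E[X\one_G]\ge K/2-\Delta$, contrary to~\eqref{eq:spend}.

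For the second assertion we may assume $\bar X>\theta$, so that $\bar X\ge16$. For $t\in I$, comparison with $T=\emptyset$ gives $\E[g\one_{T_t}]\ge0$, and hence $\mu(T_t\cap G)\ge p/2$. Summing over $I$,
\[
\bar X/2\ \le\ \E[X\one_G]\ \le\ \bar X\mu(G)+\sqrt{\bar X},
\]
so $\mu(G)\ge1/4$. Since $u\ge X$ on $G$, Lemma~\ref{lem:pin} gives
\[
3\Delta\ \ge\ \E[(X-\theta)\one_G]\ \ge\ (\bar X-\theta)/4-\Delta. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:small}]
Apply Lemma~\ref{lem:tilt} to $g$ with $\gamma=60\Delta/K\le1$. Since $\E_\nu[g]\le\E[g]\le0$ and $g\ge-\eta$, we have $\nu(g=\eta)\le1/2$. Under $\nu$, the variable $X$ has mean $(1-\gamma)\bar X$ and variance at most $K\le\Delta^2$. By Chebyshev's inequality, the set
\[
F=\{g<\eta\}\cap\{X\le(1-\gamma)\bar X+2\Delta\}
\]
has $\nu(F)\ge1/4$. Since $2\gamma^2pk=7200\Delta^2/K=0.18\ln q$, Lemma~\ref{lem:tilt} gives $\mu(F)\ge q^{-0.18}/16$.

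On the other hand, Lemmas~\ref{lem:structure} and~\ref{lem:mean} show that on $F$,
\[
u\ \le\ X\ \le\ (1-\gamma)(\theta+16\Delta)+2\Delta\ \le\ \theta-\gamma K/3+18\Delta\ =\ \theta-2\Delta .
\]
By Lemma~\ref{lem:pin}, $2\Delta\,\mu(F)\le36p\Delta$, that is, $\mu(F)\le18/q$. The two bounds on $\mu(F)$ contradict each other for $q\ge e^{40000}$.
\end{proof}

\subsection{Choosing the Parameters}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
If $\delta>10^{-4}$, then $\astar(\delta,k)\le10^4\ln(e+k)$, and Proposition~\ref{prop:large} suffices.

Suppose $\delta\le10^{-4}$. Let $q_0=\lceil e^{40000}\rceil$, assume $k\ge q_0\ln q_0$, and let $q$ be the least integer such that
\[
q\ge q_0\qquad\text{and}\qquad q\ln q\ge4\cdot10^6\,\delta^2k .
\]
The second condition is equivalent to $\delta K\le\Delta/10$. By Proposition~\ref{prop:small} with $\alpha=\Delta/10$, it remains to check that $k\ge q\ln q$ and that $\Delta=\Omega(\astar(\delta,k))$.

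If $q=q_0$, then $k\ge q\ln q$ by assumption, and $\Delta=\Omega(\sqrt k)$. If $q>q_0$, then minimality gives
\[
q\ln q\ \le\ 2(q-1)\ln(q-1)\ \le\ 8\cdot10^6\delta^2k\ \le\ k .
\]
We also have $q^2\ge e+q\ln q\ge e+\delta^2k$. Therefore
\[
\Delta=\frac{\ln q}{200}\sqrt{\frac{k}{q\ln q}}\ \ge\ \frac{\ln q}{6\cdot10^5\,\delta}\ \ge\ \frac{\ln(e+\delta^2k)}{12\cdot10^5\,\delta}. \qedhere
\]
\end{proof}

\paragraph{Weak Efficiency.}
Call an outcome {\em weakly fPO} if no fractional outcome is strictly better for every agent. Theorem~\ref{thm:lower} extends to this notion with $c/2$ in place of $c$. Indeed, after halving $c$, every fPO outcome is blocked with all inequalities strict. Replace each $u_i$ by $u_i+\epsilon\sum_{i'}u_{i'}$ and renormalize. There are finitely many outcomes, so these strict inequalities survive for small $\epsilon>0$. An outcome that was dominated before the change is now strictly worse for everyone, so every weakly fPO outcome of the new instance is blocked.

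\section{Approval Voting}
\label{sec:approval}
We now prove Theorem~\ref{thm:approval}. The election has two kinds of candidates. {\em Small} candidates exist for every set of supporters of a fixed size. The deviations they provide force a nearly stable committee to have a nearly constant utility vector. {\em Large} candidates have one more supporter, but their supporters must be close to one of a few reference sets. No $k$ large candidates give a nearly constant utility vector, yet lotteries over large candidates do. A nearly stable committee must therefore use a small candidate, and we show that such a lottery then dominates it.

\subsection{Construction}
Let $k$ be large, and set
\[
\epsilon=10^{-5},\qquad D=k/\epsilon^2,\qquad n=400D,\qquad P=n/8,\qquad \beta=\frac n{\sqrt D}=\frac{\epsilon n}{\sqrt k}.
\]
We write $\one$ for the all-ones vector in $\mathbb R^N$.

\begin{lemma}[Proved in Appendix~\ref{app:ref}]
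\label{lem:ref}
For all sufficiently large $k$, there are sets $T_1,\dots,T_D\subseteq N$ such that, with $\tau=\frac1D\sum_j\one_{T_j}$:
\begin{enumerate}
\item $\big||T_j|-P\big|\le\beta$ for all $j$;
\item $\tau_i\in[\frac1{16},\frac12]$ for all $i$, and $\|\tau-\frac18\one\|_1\le\beta$; and
\item $\big\|\sum_{r=1}^k\one_{T_{j_r}}-\frac k8\one\big\|_1\ge500k\beta$ for all $j_1,\dots,j_k\in[D]$, not necessarily distinct.
\end{enumerate}
\end{lemma}

Call a set $A\subseteq N$ {\em small} if $|A|=P-1$. Call it {\em large} if $|A|=P$ and $|A\triangle T_j|\le100\beta$ for some $j$. For every small or large set $A$, the election has $k$ candidates approved by exactly the voters in $A$.

\subsection{Analysis}

\begin{lemma}
\label{lem:hull}
Let $v\in[0,1]^N$ satisfy $\sum_iv_i=P$ and $\|v-\frac18\one\|_1\le\beta$. Then $v$ is a convex combination of indicator vectors of large sets.
\end{lemma}
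\begin{proof}
For $j\in[D]$, define $a^j\in[0,1]^N$ by
\[
a^j_i=\begin{cases}
\dfrac{v_i}{\tau_i}\,\one_{T_j}(i)&\text{if }v_i\le\tau_i,\\[2ex]
1-\dfrac{1-v_i}{1-\tau_i}\,\big(1-\one_{T_j}(i)\big)&\text{if }v_i>\tau_i .
\end{cases}
\]
These vectors have average $v$, and $\|a^j-\one_{T_j}\|_1\le16\|v-\tau\|_1\le32\beta$. Hence the coordinate sum of each $a^j$ is within $33\beta$ of $P$.

We next make every coordinate sum equal to $P$. If this is not yet the case, some $a^j$ has an excess and some $a^{j'}$ has a deficit. Transfer a multiple of the coordinatewise positive part $(a^j-a^{j'})_+$ from the first vector to the second, stopping when one of the sums reaches $P$. The multiple needed is at most $1$, so all entries stay in $[0,1]$. The average does not change, and at most $D$ transfers are needed. Each vector moves in $\ell_1$ by at most its initial excess or deficit. So at the end, $\|a^j-\one_{T_j}\|_1\le65\beta$.

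Finally, round each $a^j$ by systematic sampling. Partition $[0,P)$ into consecutive half-open intervals of lengths $a^j_i$, placing the members of $T_j$ first. Draw $\zeta$ uniformly from $[0,1)$, and let $A$ be the set of voters whose intervals meet $\zeta+\mathbb Z$. Then $|A|=P$, the expectation of $\one_A$ is $a^j$, and $|A\cap T_j|\ge\sum_{i\in T_j}a^j_i-1$. Thus
\[
|A\triangle T_j|=P+|T_j|-2|A\cap T_j|\ \le\ \|a^j-\one_{T_j}\|_1+2\ \le\ 100\beta ,
\]
so $A$ is always large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approval}]
Let $h=\lfloor\epsilon\sqrt k/4\rfloor$, and let $\bc$ be a committee with utility vector $u$. Suppose that no $\lfloor k/2\rfloor$ candidates give $n/2$ voters a gain of at least $h$ each. We show that $\bc$ is not fPO.

Let $S$ consist of the $n/2$ voters of lowest utility, and let $\theta=\max_{i\in S}u_i$. Since $\sum_iu_i\le kn/8$, we have $\theta\le k/4$. So $u_i+h\le\lfloor k/2\rfloor$ for all $i\in S$. If $\sum_{i\in S}(u_i+h)\le\lfloor k/2\rfloor(P-1)$, we could apply Lemma~\ref{lem:wrap} and pad the resulting sets to size $P-1$. This would give a deviation of the kind we have excluded. Therefore the average of $u$ on $S$ is at least
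\[
\frac{(k-1)(P-1)}n-h\ \ge\ \frac k8-(h+1).
\]
The average of $u$ outside $S$ is then at most $k/8+(h+1)$, and $\theta$ lies between these two averages. Also, $\|u-\theta\one\|_1=\sum_{i\notin S}u_i-\sum_{i\in S}u_i\le(h+1)n$. For large $k$, we conclude that
\begin{equation}
\label{eq:flat}
\big\|u-\tfrac k8\one\big\|_1\ \le\ 2(h+1)n\ \le\ k\beta-k .
\end{equation}

If every member of $\bc$ were large, part 3 of Lemma~\ref{lem:ref} would make the left side at least $500k\beta-100k\beta$. So $\bc$ contains a small candidate. Add one voter to the supporters of each small member of $\bc$, and let $u'$ be the resulting utility vector. Then $u'\ge u$ and $u'\ne u$. By~\eqref{eq:flat}, the vector $u'/k$ satisfies the hypotheses of Lemma~\ref{lem:hull}. So it equals $\sum_A\pi_A\one_A$ for some distribution $\pi$ on large sets. Draw $A$ from $\pi$ and elect its $k$ candidates. This lottery has expected utility vector $u'$, so it dominates $\bc$.

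Thus every fPO committee $\bc$ admits $\lfloor k/2\rfloor$ candidates that give $n/2$ voters a gain of at least $h$ each. Taking two copies of each of these candidates, and filling any remaining seat, gives each of these voters utility at least $2(u_i(\bc)+h)$. Both conclusions follow with $c=\epsilon/5$.
\end{proof}

\section{Matroid Constraints}
\label{sec:matroid}
We now prove Theorem~\ref{thm:upper}. Let $\bx$ maximize the fractional Nash welfare, and let $U_i=u_i(\bx)$. A concentration inequality would show that a random rounding of $\bx$ is usually good, but we need {\em every} realization to be good. We therefore move only in directions along which a suitable potential cannot increase. We use one fact about matroids.

\begin{lemma}[\cite{GGMS}]
\label{lem:edges}
The endpoints of every edge of $\calP$ are bases that differ by the exchange of one element for another.
\end{lemma}

\subsection{Construction of the Lottery}
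For each agent $i$ and each integer $1\le r\le\sqrt{U_i}$, let $\lambda_{ir}=r/(10\sqrt{U_i})\le1/10$. Define
\[
\phi_{ir}(\by)=\lambda_{ir}\big(U_i-u_i(\by)\big)+4\lambda_{ir}^2\sum_{j\in W}u_{ij}y_j(1-y_j)-5\lambda_{ir}^2U_i,
\qquad
\Psi(\by)=\sum_{i,r}e^{\phi_{ir}(\by)} .
\]
Start from $\by=\bx$ and proceed as follows.
\begin{enumerate}
\item Let $Q$ be the smallest face of $\calP$ containing $\by$. If $\dim Q\le1$, go to Step 4.
\item Take two linearly independent edge directions of $Q$. In their span, choose $\bd\ne0$ orthogonal to $\nabla\Psi(\by)$.
\item The line through $\by$ with direction $\bd$ meets $Q$ in a segment. Move to one of its endpoints at random, with probabilities that preserve the expectation of $\by$. Return to Step 1.
\item Output a random vertex $\bc$ of $Q$ whose expectation is $\by$.
\end{enumerate}

\subsection{Analysis}
Each move lowers the dimension of $Q$, so the procedure terminates. Its output has expectation $\bx$. By~\eqref{eq:pf}, the lottery is in the core in expectation, and so all of its realizations are fPO.

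\begin{lemma}
\label{lem:potential}
Throughout the procedure, $\Psi(\by)\le9n$.
\end{lemma}
\begin{proof}
Initially $\phi_{ir}(\bx)\le-\lambda_{ir}^2U_i=-r^2/100$, and $\sum_{r\ge1}e^{-r^2/100}\le5\sqrt\pi<9$.

By Lemma~\ref{lem:edges}, the direction $\bd$ has at most four nonzero coordinates. Fix $i$ and $r$, drop them from $\phi_{ir}$ and $\lambda_{ir}$, and differentiate along $\bd$ at any point $\bz$ of the segment:
\[
\phi'=\sum_ju_{ij}d_j\big(-\lambda+4\lambda^2(1-2z_j)\big),
\qquad
\phi''=-8\lambda^2\sum_ju_{ij}d_j^2 .
\]
By the Cauchy--Schwarz inequality and $u_{ij}\le1$,
\[
(\phi')^2\ \le\ 4\,(1.4\lambda)^2\sum_ju_{ij}d_j^2\ \le\ -\phi'' .
\]
Thus $e^\phi$ is concave on the segment, and so is $\Psi$. The derivative of $\Psi$ along $\bd$ vanishes at the current point. Hence $\Psi$ is no larger at either endpoint.
\end{proof}

Fix a realization. Let $\by$ be the point at which Step 4 is reached, and let $\bc$ be the output. By Lemma~\ref{lem:edges}, $u_i(\bc)\ge u_i(\by)-1$ for all $i$. Define the normalized shortfall
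\[
R_i=\frac{(U_i-u_i(\by))_+}{\sqrt{U_i}}\ \le\ \sqrt{U_i}.
\]

\begin{lemma}
\label{lem:shortfall}
Every nonempty coalition $S$ with $|S|=sn$ satisfies $\frac1{|S|}\sum_{i\in S}R_i^2\le41\ln(10/s)$.
\end{lemma}
\begin{proof}
Let $r_i=\lfloor R_i\rfloor$. If $r_i\ge1$, then $\phi_{ir_i}(\by)\ge r_iR_i/10-r_i^2/20\ge r_i^2/20$. Including the agents with $r_i=0$, Lemma~\ref{lem:potential} gives $\sum_{i\in N}e^{r_i^2/20}\le10n$. By Jensen's inequality, the average of $r_i^2$ over $S$ is at most $20\ln(10/s)$. The lemma follows from $R_i^2\le2r_i^2+2$ and $\ln(10/s)\ge2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Increasing $\delta$ only makes blocking harder, so we may assume $\delta\le1$. Write $V=V_{\max}$ and $\alpha=300\,\astar(\delta,V)\ge300$. Suppose a coalition $S$ with $|S|=sn$ blocks $\bc$ using $\bc'$. Then $\alpha\le sV$, and $u_i(\bc)\le sV$ for all $i\in S$. Put
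\[
\theta=\delta+\frac{\alpha}{2sV}\ \le\ \frac32 .
\]
For $i\in S$, we have
\[
s\,u_i(\bc')\ \ge\ (1+\delta)u_i(\bc)+\alpha\ \ge\ (1+\theta)u_i(\bc)+\frac\alpha2\ \ge\ (1+\theta)u_i(\by)+\frac\alpha4 .
\]
Dividing by $U_i$ and completing the square,
\[
\frac{s\,u_i(\bc')}{U_i}\ \ge\ 1+\theta-\frac{5R_i}{2\sqrt{U_i}}+\frac{\alpha}{4U_i}\ \ge\ 1+\theta-\frac{25R_i^2}{4\alpha}.
\]
By~\eqref{eq:pf}, the average of the left side over $S$ is at most $1$. Lemma~\ref{lem:shortfall} therefore gives $\alpha\theta\le260\ln(10/s)$. Put $a=\alpha\theta$. Since $1/s\le2\theta V/\alpha=2aV/\alpha^2$, we obtain
\begin{equation}
\label{eq:final}
\alpha^2\ \le\ 20V\,a\,e^{-a/260}.
\end{equation}

The function $z\mapsto ze^{-z/260}$ has maximum $260/e$, so $\alpha\le44\sqrt V$. This function decreases for $z\ge260$, and $a\ge\alpha\delta$. Hence, if $\alpha\delta\ge260$, then~\eqref{eq:final} also gives
\[
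e^{\alpha\delta/260}\ \le\ \frac{20\,\delta^2V}{\alpha\delta}\ \le\ \delta^2V .
\]
Whether or not $\alpha\delta\ge260$, it follows that $\alpha\delta\le260\ln(e+\delta^2V)$. Together these bounds give $\alpha\le260\,\astar(\delta,V)$, a contradiction.
\end{proof}

\section{Conclusion}
We determined, up to constant factors and as a function of $\delta$ and $V_{\max}$, how closely an fPO outcome can approximate the core under matroid constraints. The constant additive guarantee of~\cite{FMS} does not survive the passage from Pareto optimality to fPO. Once this price is paid, a lottery that is exactly in the core in expectation costs only a further constant factor in the worst case.

The lower bounds depend on efficiency being exact. The analysis in~\cite{FMS} produces an outcome $\bc$ with $\sum_iu_i(\bz)/(u_i(\bc)+2)\le n$ for all outcomes $\bz$, and hence for all $\bz\in\calP$. No lottery improves on this outcome by more than $2$ for every agent. It would be interesting to know how the core error grows as this efficiency slack tends to zero.

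Two other questions remain. Our instances have very many elements, and we do not know the optimal error as a function of $|W|$. We also do not know whether the whole tradeoff of Theorem~\ref{thm:lower}, and not only its endpoint at $\delta=0$, is attained by approval elections.

\appendix
\section{Proof of Lemma~\ref{lem:ref}}
\label{app:ref}

Put each voter in each set $T_j$ independently with probability $1/8$. We first show that part 3 fails with exponentially small probability. This will allow us to condition on the sizes of the sets.

Fix nonnegative integers $b_1,\dots,b_D$ with sum $k$, and let $Y_i=\sum_jb_j\big(\one_{T_j}(i)-\frac18\big)$. The variables $Y_i$ are independent, with mean zero and variance
\[
\sigma^2=\frac7{64}\sum_jb_j^2\ \ge\ \frac{7k}{64}.
\]
The fourth moment of a centered Bernoulli$(1/8)$ variable is $43/7$ times its squared variance. Expanding the fourth power therefore shows that $Y_i$ has fourth moment at most $7\sigma^4$. By the Paley--Zygmund inequality,
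\[
\Pr\big[|Y_i|\ge\sqrt k/7\big]\ \ge\ \Pr\big[Y_i^2\ge\sigma^2/4\big]\ \ge\ \frac9{16}\cdot\frac17\ >\ \frac1{13}.
\]
By a Chernoff bound, with probability at least $1-e^{-n/104}$ this event occurs for at least $n/26$ voters. In that case $\sum_i|Y_i|\ge n\sqrt k/200=500k\beta$. There are at most $2^{D+k}$ choices of $(b_j)$. So part 3 fails with probability at most $2^{D+k}e^{-n/104}$.

Now condition on the event that $\big||T_j|-P\big|\le\sqrt n$ for all $j$. This event implies part 1, since $\sqrt n\le\beta$. By Chebyshev's inequality and independence, it has probability at least $2^{-D}$. The conditional probability that part 3 fails is thus at most
\[
2^{2D+k}e^{-n/104}\ \le\ 2^{3D}e^{-400D/104}=o(1).
\]

After conditioning, the sets are still independent and identically distributed. By symmetry, each voter lies in $T_j$ with the same probability $p'$, where $|p'-\frac18|\le1/\sqrt n$. So $\tau_i$ is an average of $D$ independent Bernoulli$(p')$ variables. By Hoeffding's inequality and a union bound, all $\tau_i$ lie in $[\frac1{16},\frac12]$ with probability $1-o(1)$. Moreover, the expectation of $\|\tau-\frac18\one\|_1$ is at most
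\[
n\Big(\frac1{2\sqrt D}+\frac1{\sqrt n}\Big)=0.55\,\beta .
\]
By Markov's inequality, this norm is at most $\beta$ with probability at least $0.45$. All three parts therefore hold together with conditional probability at least $0.45-o(1)$, which is positive for large $k$. \qed

\end{document}
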